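# Efficient Inference beyond the Square-Root Sparsity Barrier in Partially Linear Models with an Independent Covariate Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

Root-$N$ inference for one regression coefficient can be impossible once the nuisance regressions have $q\gg\sqrt N/\log p$ nonzero coefficients. This paper determines the exact cost of crossing that barrier in a high-dimensional partially linear model. We assume that the error $\epsilon$ and the residual $V$ of the covariate of interest are independent of each other and of the other covariates. We also assume that the $p$ controls are Gaussian or weakly dependent, and that the nonparametric components are Hölder of order above $1/2$. Let $\sigma^2=\mathrm{var}(V)$, and let $I_V$ and $I_\epsilon$ be the Fisher informations for location. For smooth log-densities and $p\ge N^{1+\iota}$, the asymptotic minimax variance jumps at the barrier from $1/(I_\epsilon\sigma^2)$ to

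$$1/\{I_\epsilon(\sigma^2-1/I_V)\},$$

which is finite unless $V$ is normal. It keeps this value as long as $q=o(N/\log p)$ for Gaussian controls, and as long as $q=o(N/\log^{3/2}p)$ for weakly dependent controls. The second range cannot be enlarged in general. Our estimator comes arbitrarily close to the bound without knowing the two distributions and without any moment of $\epsilon$. It requires the linear nuisance to be estimated only at the rate $o\{(\log p)^{-1/4}\}$, in place of the usual $o(N^{-1/4})$.

**Keywords:** Data splitting, errors in variables, heavy-tailed error, minimax variance, sparsity barrier

## 1. Introduction

The debiased Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) gives root-$N$ confidence intervals when the sparsity $q$ is $o(\sqrt N/\log p)$. Consistent estimation needs only $q=o(N/\log p)$. Cai and Guo (2017) proved that this gap cannot be closed when the design distribution is unknown. It can be narrowed if the covariance matrix is known, or if the relevant column of its inverse is very sparse (Javanmard and Montanari, 2018; Bradic et al., 2022). Recent minimax theory for black-box learners in partially linear models also retains a term of order $q\log p/N$ for sparse nuisances (Gu, 2026; see also Hu and Simchi-Levi, 2026).

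Our starting point is Yang et al. (2026), who combined data splitting with the rank Lasso of Wang et al. (2020). They showed that, even under heavy-tailed errors, their debiased estimator behaves as if the nuisance functions were known. Their conditions imply $q=o(N^{1/3})$. We ask how far robust root-$N$ inference extends, and what variance is attainable once such oracle behavior is lost.

Let $X$ be the covariate of interest, $\mathbf w\in\mathbb R^p$ a vector of controls and $Z$ a scalar. We observe $N$ independent copies of $(Y,X,\mathbf w,Z)$, where

$$
\begin{aligned}
Y&=\theta X+\mathbf w^{\mathrm T}\boldsymbol\beta+g(Z)+\epsilon,\\
X&=\mathbf w^{\mathrm T}\boldsymbol\gamma+m(Z)+V,\qquad \mathbf w=\mathbf m_{\mathbf w}(Z)+\widetilde{\mathbf w},
\end{aligned}\tag{1}
$$

and $Z,\widetilde{\mathbf w},V,\epsilon$ are independent. Yang et al. (2026) do not require this independence of $V$ and $\widetilde{\mathbf w}$. It does not by itself remove the barrier, which persists when $V$ is normal.

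The closest earlier work exploits non-normality of $V$ through higher-order orthogonal moments. Mackey et al. (2018) reached $q=o(N^{2/3}/\log p)$ with independent Gaussian controls and bounded noise. Jin et al. (2025) allowed general nuisance functions estimated with error $r_N$. They obtained an error of order $r_N^k+N^{-1/2}$ when the $(k+1)$st cumulant of $V$ is nonzero. Bonhomme et al. (2024) constructed such moments in likelihood models. For every fixed order, these guarantees require $r_N$ to decay polynomially in $N$, and they do not identify the smallest attainable variance.

We use a different mechanism. A few thresholded gradient steps spread the error of any initial estimator over many coordinates, which makes its prediction error nearly normal. The partial residuals then follow, to order $o(N^{-1/2})$, a regression with Gaussian errors in both variables. The bias from the linear nuisance is therefore governed at all orders by one unknown covariance, which we estimate jointly with $\theta$.

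Write $\psi_V$ and $\psi_\epsilon$ for the location scores. The scores of $\theta$ and of the extra covariance are $V\psi_\epsilon(\epsilon)$ and $\psi_V(V)\psi_\epsilon(\epsilon)$. Projecting the second out of the first leaves the information $I_\epsilon(\sigma^2-1/I_V)$. Our main result, Theorem 6, shows under the conditions summarized in the abstract that this is exactly the information available beyond the barrier. The known impossibility for normal $V$ is thus the case of equality in the Cramér–Rao inequality $\sigma^2\ge1/I_V$.

Identification by non-normality in errors-in-variables models is due to Geary (1942) and Reiersøl (1950), and Bickel and Ritov (1987) derived an information bound of this type for such models. What is new here is the reduction of the high-dimensional problem to that form, and the proof that the controls carry no further usable information.

Section 2 constructs the residuals. Section 3 gives the inference procedure and the minimax theory, and Section 4 discusses their scope. The proofs are in the Appendix.

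## 2. Flattened Rank Lasso for Partially Linear Models

Both $X$ and $Y$ follow a regression of the form

$$U=\mathbf w^{\mathrm T}\mathbf b^*+h(Z)+e.\tag{2}$$

For $U=X$ we have $(\mathbf b^*,h,e)=(\boldsymbol\gamma,m,V)$. For $U=Y$ we have $(\mathbf b^*,h,e)=(\boldsymbol\beta+\theta\boldsymbol\gamma,\ g+\theta m,\ \theta V+\epsilon)$. We treat both in the same way, and assume throughout that $p\ge N$.

### 2.1 Partial Prediction Residuals

As in Yang et al. (2026), divide the sample into halves $\mathcal D_1$ and $\mathcal D_2$ of size $n=N/2$. Put $T=\lceil\log^2n\rceil$. From $\mathcal D_1$ take disjoint batches $\mathcal B_0,\ldots,\mathcal B_T$, where $\mathcal B_k$ has $2n_k$ observations and $n_k=\lfloor n/\{8(k\vee1)^2\}\rfloor$. At least $n/4$ observations are left over.

Within each batch, sort by $Z$ and form $n_k$ disjoint pairs of neighbors. With $\Delta$ denoting the difference within a pair, define

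$$Q_k(\mathbf b)=n_k^{-1}\sum_{\text{pairs in }\mathcal B_k}\log\cosh(\Delta U-\Delta\mathbf w^{\mathrm T}\mathbf b).$$

This is the convoluted rank loss of Zhou et al. (2024) with a logistic kernel, restricted to neighbors as in Yatchew (1997). Let $\lambda=C_0\sqrt{\log p/n}$, where $C_0$ is large enough and depends only on the constant $K$ of Section 2.2. Let $\mathrm{soft}(\cdot,a)$ denote coordinatewise soft thresholding at level $a$.

*Step 1 (initial estimator).* Compute any estimator $\mathbf b_0$ from $\mathcal B_0$. Under sparsity we use

$$\mathbf b_0\in\arg\min_{\mathbf b}\{Q_0(\mathbf b)+2\lambda\|\mathbf b\|_1\}.\tag{3}$$

*Step 2 (flattening).* Set $\widehat{\mathbf b}=\mathbf b_T$, where

$$\mathbf b_k=\mathbf b_{k-1}-(2K)^{-1}\,\mathrm{soft}\{\nabla Q_k(\mathbf b_{k-1}),\,k^2\lambda\},\qquad k=1,\ldots,T.\tag{4}$$

Thresholded gradients were used for regularization by Friedman and Popescu (2004). Here they serve to remove the large coordinates of the error.

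*Step 3 (smoothing).* Divide $[0,1]$ into $J=\lceil\sqrt n/\log^3n\rceil$ equal bins. On each bin let $\widehat h$ be the root $c$ of $\sum_i\tanh(U_i-\mathbf w_i^{\mathrm T}\widehat{\mathbf b}-c)=0$, clipped to $[-\log n,\log n]$. The sum runs over the left-over observations in that bin, and $\widehat h=0$ on empty bins.

The partial prediction residuals on $\mathcal D_2$ are $\widehat U_i=U_i-\mathbf w_i^{\mathrm T}\widehat{\mathbf b}-\widehat h(Z_i)$. This defines $\widehat X_i$ and $\widehat Y_i$.

### 2.2 Rates of Convergence

Fix $K\ge1$ and $\alpha\in(1/2,1]$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. We use the following conditions.

**(C1)** The variables $Z,\widetilde{\mathbf w},V,\epsilon$ are independent. The laws of $V$ and $\epsilon$ do not depend on $N$, $E(V)=0$, and $0<\sigma^2=E(V^2)<\infty$.

**(C2)** We have $Z\in[0,1]$ and $|\theta|\le K$. The functions $g,m,\mathbf m_{\mathbf w}$ are bounded by $K$ and are $\alpha$-Hölder with constant $K$. For $\mathbf m_{\mathbf w}$ this is meant in the Euclidean norm.

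**(C3)** For all $\mathbf u$, $E\exp(\mathbf u^{\mathrm T}\widetilde{\mathbf w})\le\exp(K\|\mathbf u\|_2^2/2)$. The matrix $\boldsymbol\Sigma=\mathrm{cov}(\widetilde{\mathbf w})$ has smallest eigenvalue at least $1/K$.

**(C4)** One of the following holds.

- **(G)** The vector $\widetilde{\mathbf w}$ is Gaussian.
- **(W)** We have $\|\boldsymbol\Sigma^{-1}\|_1\le K$. For all $\mathbf u$ and all bounded $\phi$ with two bounded derivatives,

$$\big\|E\{\widetilde{\mathbf w}\,\phi(\mathbf u^{\mathrm T}\widetilde{\mathbf w})\}-\boldsymbol\Sigma\mathbf u\,E\phi'(\mathbf u^{\mathrm T}\widetilde{\mathbf w})\big\|_{3/2}\le K\|\phi''\|_\infty\|\mathbf u\|_3^2.\tag{5}$$

**(C5)** In both regressions, $\|\mathbf b_0-\mathbf b^*\|_2=O_p(r_N)$. Here $r_N\to0$ in case (G), and $r_N^4\log p\to0$ in case (W).

Limits are taken along arbitrary sequences of models that obey the conditions, so all conclusions are uniform over such models.

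Condition (C1) leaves the law of $\epsilon$ unrestricted. Inequality (5) is an approximate form of Stein's identity. It holds for linear processes with summable coefficients and for dependency graphs of bounded degree; see Section A.8. Sparsity enters the upper bounds only through Condition (C5), which the next lemma verifies.

**Lemma 1** *Assume (C1)–(C3), $\|\boldsymbol\beta\|_0\vee\|\boldsymbol\gamma\|_0\le q$ and $q\log p=o(N)$. Then the estimator (3) satisfies $\|\mathbf b_0-\mathbf b^*\|_2=O_p(\sqrt{q\log p/N})$.*

Thus (C5) holds if $q\log p=o(N)$ in case (G), and if $q\log^{3/2}p=o(N)$ in case (W).

**Theorem 2** *Assume (C1)–(C3) and $\|\mathbf b_0-\mathbf b^*\|_2=O_p(r_N)$ with $r_N\to0$. Then $\|\widehat{\mathbf b}-\mathbf b^*\|_2=O_p(r_N)$. In case (W) we also have*

$$\|\widehat{\mathbf b}-\mathbf b^*\|_3^3=O_p\big(r_N^2\sqrt{\log p/N}\big).$$

The cubed $\ell_3$ norm is the Lyapunov term in the normal approximation of the prediction error. Flattening reduces its bound from $r_N^3$ to $o(N^{-1/2})$ under (C5). We write $E_*$ for expectation given $\mathcal D_1$.

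**Lemma 3** *Under (C1)–(C5), the residuals of an observation in $\mathcal D_2$ satisfy*

$$\widehat X=c_1+V+\widetilde{\mathbf w}^{\mathrm T}\mathbf d_1+\rho_1(Z),\qquad \widehat Y-\theta\widehat X=c_2+\epsilon+\widetilde{\mathbf w}^{\mathrm T}\mathbf d_2+\rho_2(Z).\tag{6}$$

*Here $c_l,\mathbf d_l,\rho_l$ are fixed given $\mathcal D_1$. The $c_l$ are bounded with probability tending to one, $\|\mathbf d_l\|_2=O_p(r_N)$, and $E_*\rho_l^2(Z)=o_p(N^{-1/2})$.*

*Let $\varphi$ be the conditional characteristic function of the pair in (6), and let $\tau_0=\mathbf d_1^{\mathrm T}\boldsymbol\Sigma\mathbf d_2$. Then, for every fixed $(u,v)$,*

$$\varphi(u,v)-e^{-\tau_0uv}\varphi(u,0)\varphi(0,v)=o_p(N^{-1/2}).\tag{7}$$

## 3. Robust Statistical Inference

For a variable with an absolutely continuous density $f$, put $\psi=-f'/f$ and $I=\int\psi^2f$. For any other variable, put $I=\infty$. With the conventions $1/\infty=0$ and $1/0=\infty$, define

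$$\Gamma=\sigma^2-1/I_V.$$

If $I_V<\infty$, then $E\{V\psi_V(V)\}=1$, so $\Gamma=E\{V-\psi_V(V)/I_V\}^2$. Hence $\Gamma\ge0$, with equality exactly when $V$ is normal.

### 3.1 Inference for an Individual Coefficient

We use (7) as a system of estimating equations for $(\theta,\tau_0)$. Approaching efficiency with finitely many frequencies is an idea of Feuerverger and McDunnough (1981).

Enumerate $\mathbb Q^2$, and let $\mathcal F_M$ consist of its first $M$ points. For $(u,v)\in\mathcal F_M$, define

$$
\begin{aligned}
\widehat\varphi_t(u,v)&=n^{-1}\sum_{i\in\mathcal D_2}\exp\{\mathrm iu\widehat X_i+\mathrm iv(\widehat Y_i-t\widehat X_i)\},\\
\widehat\Psi_{u,v}(t,\tau)&=\widehat\varphi_t(u,v)-e^{-\tau uv}\widehat\varphi_t(u,0)\widehat\varphi_t(0,v).
\end{aligned}
$$

Any complex array indexed by $\mathcal F_M$ is identified with the vector of its real and imaginary parts. This gives $\widehat{\boldsymbol\Psi}(t,\tau)\in\mathbb R^{2M}$. A preliminary estimator $\widetilde\theta$ is the root of

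$$\sum_{i,j\in\mathcal D_2}(\widehat X_i-\widehat X_j)\tanh\{\widehat Y_i-\widehat Y_j-t(\widehat X_i-\widehat X_j)\}=0.\tag{8}$$

Let $\widehat{\mathbf D}$ be the Jacobian of $\widehat{\boldsymbol\Psi}$ at $(\widetilde\theta,0)$. Let $\widehat{\boldsymbol\Omega}$ be the sample covariance matrix of the arrays

$$\{e^{\mathrm iu\widehat X_i}-\widehat\varphi_{\widetilde\theta}(u,0)\}\{e^{\mathrm iv(\widehat Y_i-\widetilde\theta\widehat X_i)}-\widehat\varphi_{\widetilde\theta}(0,v)\},\qquad i\in\mathcal D_2.$$

Set

$$\widehat{\mathbf W}=(\widehat{\boldsymbol\Omega}+\mathbf I/M)^{-1},\qquad \widehat{\mathbf C}=(\widehat{\mathbf D}^{\mathrm T}\widehat{\mathbf W}\widehat{\mathbf D})^{-1}\widehat{\mathbf D}^{\mathrm T}\widehat{\mathbf W}.$$

Take the solution of $\widehat{\mathbf C}\widehat{\boldsymbol\Psi}(t,\tau)=\mathbf 0$ nearest to $(\widetilde\theta,0)$, and call its first coordinate $\widehat\theta^{(1)}$. Any quantity that is undefined is set to zero. Exchanging $\mathcal D_1$ and $\mathcal D_2$ gives $\widehat\theta^{(2)}$. The final estimator is $\widehat\theta=(\widehat\theta^{(1)}+\widehat\theta^{(2)})/2$, and $\widehat\omega^2$ is the average of the two values of $(\widehat{\mathbf C}\widehat{\boldsymbol\Omega}\widehat{\mathbf C}^{\mathrm T})_{11}$.

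**Theorem 4** *Assume (C1)–(C5), and suppose that $V$ is not normal. For every sufficiently large fixed $M$,*

$$\sqrt N(\widehat\theta-\theta)\xrightarrow{d}\mathcal N(0,\omega_M^2),\qquad \widehat\omega^2\xrightarrow{p}\omega_M^2.$$

*The variance $\omega_M^2$ depends only on $M$ and the laws of $V$ and $\epsilon$. It is at least $1/(I_\epsilon\Gamma)$, and it converges to this value as $M\to\infty$.*

If $I_\epsilon<\infty$, the interval $\widehat\theta\pm\Phi^{-1}(1-\alpha_0/2)\widehat\omega/\sqrt N$ therefore has asymptotic coverage $1-\alpha_0$. The procedure does not use $q$, $\alpha$, $\boldsymbol\Sigma$ or the two laws.

### 3.2 The Minimax Variance

Fix laws of $Z,\widetilde{\mathbf w},V,\epsilon$, of which the first two may depend on $N$. For $1\le q\le p$, let $\mathcal P_N(q)$ contain all models (1) with these laws that satisfy (C2) and $\|\boldsymbol\beta\|_0\vee\|\boldsymbol\gamma\|_0\le q$. Define

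$$\mathcal R_N(L)=\inf_{\check\theta}\sup_{\mathcal P_N(q)}E\big[\min\{N(\check\theta-\theta)^2,L^2\}\big],$$

$$\underline v=\lim_{L\to\infty}\liminf_{N\to\infty}\mathcal R_N(L),\qquad \overline v=\lim_{L\to\infty}\limsup_{N\to\infty}\mathcal R_N(L).$$

The infimum is over all estimators, including those that know the four laws. The lower bounds need one more condition.

**(C6)** We have $p\ge N^{1+\iota}$ for some fixed $\iota>0$. The error $\epsilon$ has a positive density whose logarithm has a bounded second derivative. Either $V$ has such a density, or $I_V=\infty$.

Normal, logistic and Student densities, including the Cauchy, have this property.

**Theorem 5** *Under (C1)–(C4) and (C6), $\underline v\ge1/(I_\epsilon\sigma^2)$. If also $q\to\infty$ and $q\log p/\sqrt N\to\infty$, then $\underline v\ge1/(I_\epsilon\Gamma)$.*

Combining the upper and lower bounds gives the main result.

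**Theorem 6** *Assume (C1)–(C4) and (C6).*

*(i) If $q\log p=o(\sqrt N)$, then $\underline v=\overline v=1/(I_\epsilon\sigma^2)$.*

*(ii) Suppose that $q\to\infty$ and $q\log p/\sqrt N\to\infty$. Suppose also that $q\log p=o(N)$ in case (G), or that $q\log^{3/2}p=o(N)$ in case (W). Then*

$$\underline v=\overline v=\frac1{I_\epsilon(\sigma^2-1/I_V)}.$$

Part (i) is the classical semiparametric bound and is included for comparison. The fraction of information that survives the barrier is $1-1/(\sigma^2I_V)$. It does not depend on the error distribution, and Table 1 gives some values.

| Law of $V$ | Fraction retained |
|---|---|
| Normal | $0$ |
| Logistic | $1-9/\pi^2\approx0.088$ |
| Student $t(\nu)$, $\nu>2$ | $6/\{\nu(\nu+1)\}$, which is $1/2$ for $\nu=3$ |
| Uniform, centered exponential, or discrete | $1$ |

Table 1: Information retained beyond the square-root barrier.

The extra factor $\sqrt{\log p}$ in case (W) is necessary. Skewed controls create a second barrier strictly inside the range in which the Lasso is consistent.

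**Theorem 7** *Assume (C1)–(C3). Let the coordinates of $\widetilde{\mathbf w}$ be i.i.d. from a fixed law with variance one and third moment $\kappa_3\ne0$. Let $V$ and $\epsilon$ have positive densities whose logarithms have bounded second and third derivatives, and let $E\psi_V^3(V)\ne0$. If $N^3\le p\le\exp(N^{1/3})$ and $q\log^{3/2}p/N\to\infty$, then $\underline v>1/(I_\epsilon\Gamma)$.*

The conditions on $V$ hold for the centered logit of a beta variable with unequal parameters.

## 4. Discussion

Under our conditions, sparsity beyond $\sqrt N/\log p$ costs exactly as much as one extra scalar parameter. For polynomial $p$, the minimax variance is the same at $q=N^{0.51}$ as at $q=N^{0.99}$.

The results rely on the independence in (C1) and on the weak dependence in (C4). They do not give the constant at $q\log p\asymp\sqrt N$, and past the second barrier we prove only a lower bound. The procedure uses the constant $K$, so it is not tuning-free. We have not studied its finite-sample behavior, and Table 1 shows that its intervals must be long when $V$ is nearly normal.

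## Appendix A. Technical Details

Positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $K$, $\alpha$ and the fixed laws.

### A.1 Proof of Lemma 1

Write $\boldsymbol\delta=\mathbf b-\mathbf b^*$. Let

$$R(\boldsymbol\delta)=E\log\cosh(\Delta e-\Delta\widetilde{\mathbf w}^{\mathrm T}\boldsymbol\delta),$$

so that $\nabla R(\mathbf 0)=\mathbf 0$. Let $\overline Q_k$ be the expectation of $Q_k$ given the $Z_i$. We first record two facts, valid for $\|\boldsymbol\delta\|_2\le1$.

*Curvature.* We have

$$\kappa\mathbf I\preceq\nabla^2R(\boldsymbol\delta)\preceq2K\mathbf I,\qquad \nabla^2\overline Q_k(\mathbf b^*+\boldsymbol\delta)\succeq\kappa\mathbf I.\tag{9}$$

The upper bound follows from $\mathrm{sech}^2\le1$ and $\boldsymbol\Sigma\preceq K\mathbf I$. In a unit direction, each Hessian is an average of terms $E\{\mathrm{sech}^2(\xi)\zeta^2\}$. Here $\xi$ ranges over a tight family, $E\zeta^2\ge2/K$ and $E\zeta^4\le C$. Such a term is at least $\mathrm{sech}^2(x)[2/K-\{C\,\mathrm{pr}(|\xi|>x)\}^{1/2}]$. A large fixed $x$ gives the lower bounds.

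*Gradient error.* For fixed $\boldsymbol\delta$, with probability at least $1-2p^{-2}$,

$$\|\nabla Q_k(\mathbf b^*+\boldsymbol\delta)-\nabla R(\boldsymbol\delta)\|_\infty\le(k\vee1)\lambda.\tag{10}$$

Indeed, $\tanh$ is bounded and Lipschitz, so (C2) gives

$$\|\nabla\overline Q_k-\nabla R\|_\infty\le Cn_k^{-1}\sum|\Delta Z|^\alpha\le Cn_k^{-\alpha},$$

where we used $\sum|\Delta Z|\le1$. Given the $Z_i$, each coordinate of $\nabla Q_k$ is an average of independent sub-Gaussian terms. A union bound gives $\|\nabla Q_k-\nabla\overline Q_k\|_\infty\le C\sqrt{\log p/n_k}$ with the stated probability. These constants depend only on $K$, and they determine $C_0$.

Now suppose that (10) holds with $k=0$ and $\boldsymbol\delta=\mathbf 0$. Since $\|\mathbf b^*\|_0\le2q$, convexity places $\mathbf b_0-\mathbf b^*$ in the cone $\|\boldsymbol\delta\|_1\le4\sqrt{2q}\|\boldsymbol\delta\|_2$. Put $r=x\lambda\sqrt q$ for a large fixed $x$. If $\|\mathbf b_0-\mathbf b^*\|_2>r$, some point of the cone with norm $r$ has a penalized loss no larger than that at $\boldsymbol\delta=\mathbf 0$. By (9), at this point

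$$|(Q_0-\overline Q_0)(\mathbf b^*+\boldsymbol\delta)-(Q_0-\overline Q_0)(\mathbf b^*)|\ge\kappa r^2/2-C\lambda\sqrt q\,r.$$

The function $\log\cosh$ is 1-Lipschitz. By symmetrization and the contraction inequality, the supremum of the left side over $\|\boldsymbol\delta\|_1\le4\sqrt{2q}\,r$ has expectation at most $C\lambda\sqrt q\,r$. Markov's inequality gives $\mathrm{pr}(\|\mathbf b_0-\mathbf b^*\|_2>r)\le C/x+o(1)$. ■

### A.2 Proof of Theorem 2

Put $\boldsymbol\delta_k=\mathbf b_k-\mathbf b^*$, $r=\|\boldsymbol\delta_0\|_2$ and $\mathbf g_k=\nabla R(\boldsymbol\delta_k)$. Let $\mathbf s_k$ be the soft-thresholded vector in (4). Set

$$\lambda_k=k(k+1)\lambda,\qquad a_k=\|\mathrm{soft}(\mathbf g_k,\lambda_k)\|_2,\qquad \varrho=1-\kappa/(2K),$$

with $\kappa$ from (9). Note that $a_k$ is the Euclidean distance from $\mathbf g_k$ to the cube $[-\lambda_k,\lambda_k]^p$.

The batch $\mathcal B_k$ is independent of $\mathbf b_{k-1}$. Hence, with probability tending to one, (10) holds at $\boldsymbol\delta_{k-1}$ for every $1\le k\le T$ with $\|\boldsymbol\delta_{k-1}\|_2\le1$, and also $r+r/(1-\varrho)\le1$. We work on this event.

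We show by induction that $a_k\le2K\varrho^kr$ and that the iterates $\boldsymbol\delta_k$ stay in the unit ball. For $k=0$ this follows from (9). For $k\ge1$, we have $\lambda_{k-1}+k\lambda=k^2\lambda$ and $k^2\lambda+k\lambda=\lambda_k$, so (10) gives

$$\|\mathbf s_k\|_2\le a_{k-1},\qquad \|\mathbf g_{k-1}-\mathbf s_k\|_\infty\le\lambda_k.$$

The first bound and the induction hypothesis imply $\|\boldsymbol\delta_k\|_2\le r+r/(1-\varrho)\le1$. Let $\mathbf H_k$ be the average of $\nabla^2R$ over the segment from $\boldsymbol\delta_{k-1}$ to $\boldsymbol\delta_k$. Then

$$\mathbf g_k=(\mathbf g_{k-1}-\mathbf s_k)+\{\mathbf I-\mathbf H_k/(2K)\}\mathbf s_k.$$

The first term lies in the cube, and the second has norm at most $\varrho a_{k-1}$. This completes the induction and proves the $\ell_2$ bound.

Next, $\|\mathbf g_T-\mathbf g_k\|_2\le\sum_{l>k}\|\mathbf s_l\|_2\le C\varrho^kr$. So $\mathbf g_T$ is within $C\varrho^kr$ of the cube $[-\lambda_k,\lambda_k]^p$ for all $k$ simultaneously. It follows that

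$$\sum_jg_{T,j}^2\,1(|g_{T,j}|>2\lambda_k)\le C\varrho^{2k}r^2,\qquad 0\le k\le T.$$

Group the coordinates according to the interval $(2\lambda_k,2\lambda_{k+1}]$ that contains $|g_{T,j}|$. Since $\varrho^T=o(\lambda)$, we get

$$\|\mathbf g_T\|_3^3\le Cr^2\sum_{k<T}\lambda_{k+1}\varrho^{2k}+C\varrho^{3T}r^3\le C\lambda r^2.\tag{11}$$

Finally, let $\widetilde{\mathbf w}'$ be an independent copy of $\widetilde{\mathbf w}$, and regard $\boldsymbol\delta_T$ as fixed. By symmetry within a pair,

$$\mathbf g_T=2E\{\widetilde{\mathbf w}\,\phi(\widetilde{\mathbf w}^{\mathrm T}\boldsymbol\delta_T)\},\qquad \phi(x)=E\tanh(x-\boldsymbol\delta_T^{\mathrm T}\widetilde{\mathbf w}'-\Delta e).$$

Here $|\phi''|\le1$, and $E\phi'(\widetilde{\mathbf w}^{\mathrm T}\boldsymbol\delta_T)\ge\kappa$ by tightness. In case (W), the symmetric matrix $\boldsymbol\Sigma^{-1}$ has operator norm at most $K$ on $\ell_1$ and $\ell_\infty$, hence also on $\ell_3$. Using (5) and $\|\cdot\|_3\le\|\cdot\|_{3/2}$, we obtain

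$$\|\boldsymbol\delta_T\|_3\le C\|\mathbf g_T\|_3+C\|\boldsymbol\delta_T\|_3^2.$$

The last term can be absorbed because $\|\boldsymbol\delta_T\|_3\le\|\boldsymbol\delta_T\|_2=o_p(1)$. The claim follows from (11). ■

### A.3 Proof of Lemma 3

Condition on $\boldsymbol\delta=\widehat{\mathbf b}-\mathbf b^*$, with $\|\boldsymbol\delta\|_2\le1$. Then

$$U-\mathbf w^{\mathrm T}\widehat{\mathbf b}=h_\delta(Z)+e_\delta,\qquad h_\delta=h-\mathbf m_{\mathbf w}^{\mathrm T}\boldsymbol\delta,\qquad e_\delta=e-\widetilde{\mathbf w}^{\mathrm T}\boldsymbol\delta.$$

The function $h_\delta$ is bounded and Hölder, and $e_\delta$ is independent of $Z$. By tightness, $c\mapsto E\tanh(e_\delta-c)$ has a bounded root $c_\delta$, and its slope is at most $-\kappa$ within distance one of that root.

Put $\rho=h_\delta+c_\delta-\widehat h$. If the bin of $z$ contains $k\ge1$ observations, monotonicity and Hoeffding's inequality give

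$$\mathrm{pr}\{|\rho(z)|>CJ^{-\alpha}+x\}\le2e^{-\kappa kx^2},\qquad 0<x\le1.$$

Also $|\rho|\le2\log n$ for large $n$. Therefore $E\{\rho^2(z)\mid k\}\le CJ^{-2\alpha}+C\log^2n/(k+1)$ for all $k\ge0$. A bin of probability $P>0$ has $E\{1/(k+1)\}\le4/(nP)$. Summing over the bins,

$$E\rho^2(Z)\le CJ^{-2\alpha}+CJ\log^2n/n=o(n^{-1/2}).$$

Since $\widehat U=e-\widetilde{\mathbf w}^{\mathrm T}\boldsymbol\delta-c_\delta+\rho(Z)$, Theorem 2 yields (6) and the accompanying bounds.

To prove (7), let $\chi(t)=E\exp(\mathrm it\,\mathbf u^{\mathrm T}\widetilde{\mathbf w})$. In case (W), apply (5) to $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$, and use Hölder's inequality. This gives $|\chi'(t)+t\,\mathbf u^{\mathrm T}\boldsymbol\Sigma\mathbf u\,\chi(t)|\le2Kt^2\|\mathbf u\|_3^3$. Integrating over $[0,1]$ with the Gaussian integrating factor,

$$|E\exp(\mathrm i\mathbf u^{\mathrm T}\widetilde{\mathbf w})-\exp(-\mathbf u^{\mathrm T}\boldsymbol\Sigma\mathbf u/2)|\le K\|\mathbf u\|_3^3.\tag{12}$$

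In case (G) the left side is zero.

By independence, $\varphi$ is a product of three characteristic functions.

- That of $(c_1+V,c_2+\epsilon)$ equals the product of its marginals.
- That of $(\rho_1(Z),\rho_2(Z))$ differs from the product of its marginals by a covariance, which is at most $|uv|(E_*\rho_1^2\,E_*\rho_2^2)^{1/2}=o_p(N^{-1/2})$.
- That of $(\widetilde{\mathbf w}^{\mathrm T}\mathbf d_1,\widetilde{\mathbf w}^{\mathrm T}\mathbf d_2)$ equals $e^{-\tau_0uv}$ times the product of its marginals, up to an error. The error is zero in case (G). In case (W) it is $O_p(r_N^2\sqrt{\log p/N})=o_p(N^{-1/2})$, by (12) and Theorem 2.

Multiplying the three relations gives (7). ■

### A.4 Proof of Theorem 4

Let $\varphi_V$ and $\varphi_\epsilon$ be the characteristic functions of $V$ and $\epsilon$. Define a random vector $\mathbf h$ and a two-column matrix $\mathbf D$ by the arrays

$$
\begin{aligned}
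h_{u,v}&=\{e^{\mathrm iuV}-\varphi_V(u)\}\{e^{\mathrm iv\epsilon}-\varphi_\epsilon(v)\},\\
D_{u,v}&=\big(-\mathrm iv\varphi_\epsilon(v)E(Ve^{\mathrm iuV}),\ \ uv\varphi_V(u)\varphi_\epsilon(v)\big).
\end{aligned}
$$

Put $\boldsymbol\Omega=\mathrm{cov}(\mathbf h)$.

*Step 1: the population problem.* Let $\mathcal T$ be the space of real trigonometric polynomials with rational frequencies. It is dense in $L^2$ of every probability measure on $\mathbb R$, by uniqueness of Fourier transforms.

For a random variable $\xi$, consider the functional $P\mapsto EP'(\xi)$ on $\mathcal T$. It is bounded in $L^2$ if and only if $\xi$ has finite Fisher information, and it is then represented by the score (compare Huber, 1981, Chapter 4). One direction is integration by parts. For the other, suppose that $\psi\in L^2$ represents the functional, and let $\mu$ be the law of $\xi$. Fourier transforms show that $\mu$ has distributional derivative $-\psi\mu$. So $\mu$ has a density $f$, which is absolutely continuous with $f'=-\psi f$.

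If the functional is bounded, the closure of its kernel is the orthogonal complement of the score. If it is unbounded, there are $P_k\to0$ in $L^2$ with $EP_k'(\xi)=1$, and its kernel is dense.

We can therefore choose $P_1\in\mathcal T$ with $EP_1'(V)=0$ that is arbitrarily close to $V-\psi_V(V)/I_V$, or to $V$ if $I_V=\infty$. Then $\mathrm{var}\{P_1(V)\}/[E\{VP_1(V)\}]^2$ is arbitrarily close to $1/\Gamma$. Likewise, we can choose $P_2\in\mathcal T$ with $\mathrm{var}\{P_2(\epsilon)\}/\{EP_2'(\epsilon)\}^2$ arbitrarily close to $1/I_\epsilon$.

For large $M$, expanding in exponentials gives $\{P_1(V)-EP_1\}\{P_2(\epsilon)-EP_2\}=\mathbf a^{\mathrm T}\mathbf h$, where $\|\mathbf a\|_2$ does not depend on $M$. By linearity,

$$\mathbf a^{\mathrm T}\mathbf D=-EP_2'(\epsilon)\,\big(E\{VP_1(V)\},\ EP_1'(V)\big).$$

The first entry is nonzero and the second is zero. The second column of $\mathbf D$ is nonzero for large $M$, so $\mathbf D$ has rank two.

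Define $\mathbf C$ like $\widehat{\mathbf C}$, from $\mathbf D$ and $\boldsymbol\Omega$. Let $\mathbf c^{\mathrm T}$ be its first row, and put $\omega_M^2=\mathbf c^{\mathrm T}\boldsymbol\Omega\mathbf c$. The vector $\mathbf c$ minimizes $\mathbf c^{\mathrm T}(\boldsymbol\Omega+\mathbf I/M)\mathbf c$ subject to $\mathbf c^{\mathrm T}\mathbf D=(1,0)$. Comparison with a multiple of $\mathbf a$ gives $\limsup_M\omega_M^2\le1/(I_\epsilon\Gamma)$.

For the reverse inequality we may assume $I_\epsilon<\infty$. The first column of $\mathbf D$ is $-E(\mathbf hV\psi_\epsilon)$. If $I_V<\infty$, the second is $-E(\mathbf h\psi_V\psi_\epsilon)$. Hence

$$E\{\mathbf c^{\mathrm T}\mathbf h\,(V-\psi_V/I_V)\psi_\epsilon\}=-1,$$

with $\psi_V/I_V$ omitted if $I_V=\infty$. The Cauchy–Schwarz inequality gives $\omega_M^2\ge1/(I_\epsilon\Gamma)$.

*Step 2: consistency of the preliminary quantities.* By (6), the pair $(\widehat X-c_1,\widehat Y-\theta\widehat X-c_2)$ differs from $(V,\epsilon)$ by $o_p(1)$ in conditional $L^2$. At $t=\theta+x$, the left side of (8) divided by $n^2$ therefore converges in probability to $E\{\Delta V\tanh(\Delta\epsilon-x\Delta V)\}$. This limit is strictly decreasing in $x$ and vanishes at zero. By monotonicity, $\widetilde\theta-\theta=o_p(1)$.

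Let $\mathbf O$ be the orthogonal matrix that multiplies the $(u,v)$ entry of an array by $e^{\mathrm i(uc_1+vc_2)}$. By the law of large numbers, the Jacobian of $\widehat{\boldsymbol\Psi}$ at $(\theta,0)$ is $\mathbf O\mathbf D+o_p(1)$. For $|\tau|\le1$, the second derivatives of $\widehat{\boldsymbol\Psi}$ are at most $C_M(1+n^{-1}\sum_i\widehat X_i^2)$, which is bounded with probability tending to one. Consequently,

$$\widehat{\mathbf D}=\mathbf O\mathbf D+o_p(1),\qquad \widehat{\boldsymbol\Omega}=\mathbf O\boldsymbol\Omega\mathbf O^{\mathrm T}+o_p(1),\qquad \widehat{\mathbf C}=\mathbf C\mathbf O^{\mathrm T}+o_p(1).$$

This proves that $\widehat\omega^2\to\omega_M^2$ in probability.

*Step 3: the expansion.* For fixed $(u,v)$,

$$e^{-\mathrm i(uc_1+vc_2)}(\widehat\varphi_\theta-\varphi)(u,v)=n^{-1}\sum_{i\in\mathcal D_2}\{e^{\mathrm i(uV_i+v\epsilon_i)}-\varphi_V(u)\varphi_\epsilon(v)\}+o_p(n^{-1/2}),$$

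because the difference is an average of conditionally independent centered terms with variance $o_p(1)$. Apply this at $(u,v)$, $(u,0)$ and $(0,v)$. Together with (7) and $\tau_0=o_p(1)$, it yields

$$\widehat{\boldsymbol\Psi}(\theta,\tau_0)=\mathbf O\,n^{-1}\sum_{i\in\mathcal D_2}\mathbf h_i+o_p(n^{-1/2}).$$

On a small ball of fixed radius around $(\theta,\tau_0)$, the Jacobian of $\widehat{\mathbf C}\widehat{\boldsymbol\Psi}$ is within $1/2$ of the identity with probability tending to one. The contraction mapping theorem gives a unique root in this ball, at distance $O_p(n^{-1/2})$ from the center. With probability tending to one, it is the root nearest to $(\widetilde\theta,0)$. Taylor's theorem gives

$$\widehat\theta^{(1)}-\theta=-n^{-1}\sum_{i\in\mathcal D_2}\mathbf c^{\mathrm T}\mathbf h_i+o_p(n^{-1/2}).$$

The same expansion over $\mathcal D_1$ holds for $\widehat\theta^{(2)}$. Averaging and applying the central limit theorem completes the proof. ■

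### A.5 Proof of Theorem 5

Take $g=m=0$, $\mathbf m_{\mathbf w}=\mathbf 0$, and $\theta=t$ with $|t|\le L/(2\sqrt N)$.

We use the van Trees inequality with a squared-cosine prior (Gill and Levit, 1995). It states the following. If a density is continuously differentiable in $t\in[-a,a]$ and has Fisher information at most $\mathcal I$, then every estimator has Bayes mean squared error at least $1/(\mathcal I+\pi^2/a^2)$.

Clipping an estimator to our interval makes $N(\check\theta-t)^2$ no larger than the original truncated loss. Suppose that $(\boldsymbol\gamma,\boldsymbol\beta)$ is drawn from a prior that may depend on $t$ and that respects the sparsity constraint with probability $1-o(1)$, uniformly in $t$. If the resulting mixture has Fisher information at most $N\{\mathcal I_0+o(1)\}$, then

$$\liminf_N\mathcal R_N(L)\ge1/(\mathcal I_0+4\pi^2/L^2),\qquad\text{so}\qquad \underline v\ge1/\mathcal I_0.\tag{13}$$

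The choice $\boldsymbol\gamma=\boldsymbol\beta=\mathbf 0$ gives $\mathcal I_0=I_\epsilon\sigma^2$. This proves the first claim, and also the second if $I_V=\infty$. It remains to obtain $\mathcal I_0=I_\epsilon\Gamma$ when both log-densities are smooth.

*Step 1: the prior.* Let $\ell\to\infty$, and set

$$s^2=\ell^{-1}\min(\log p/N,\ N^{-1/2}),\qquad q_0=\ell/(\sqrt Ns^2),\qquad \eta=q_0/p.$$

If $\ell$ grows slowly enough, the assumptions give

$$q_0=o(q),\qquad q_0s^2\to0,\qquad Ns^4\to0,\qquad Ns^2=o(\log p).\tag{14}$$

Let $\nu$ be the signed measure on $\{\pm s\}^2$ with mass $-ab/(4s^4I_V\,\mathrm{tr}\,\boldsymbol\Sigma)$ at $(a,b)$. Its marginals vanish, and its total variation is at most $C/(ps^2)$. Draw the pairs $(\gamma_j,\beta_j)$ independently from

$$\mu_t=(1-\eta)\delta_{(0,0)}+\eta\,\mathrm{Unif}(\{\pm s\}^2)+t\nu.$$

This is a probability measure for large $N$, because $\sqrt Nq_0s^2\to\infty$. The expected number of nonzero pairs is $q_0=o(q)$, so the sparsity constraint holds with probability $1-o(1)$.

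*Step 2: a representation of the score.* For one observation, put

$$A_j=\frac{f_V(V-aw_j)}{f_V(V)}-1,\qquad B_j=\frac{f_\epsilon(\epsilon-bw_j)}{f_\epsilon(\epsilon)}-1,\qquad H_j=A_j+B_j+A_jB_j.$$

Given $\mathbf w$, the variables $A_j$ and $B_j$ are independent and centered. With $H_{ij}$ denoting the value for observation $i$, let

$$\Lambda_j=\int\prod_{i=1}^N\{1+H_{ij}(a,b)\}\,\nu(\mathrm da,\mathrm db),\qquad \xi_j=\frac{1(\gamma_j=\beta_j=0)}{1-\eta}.$$

The mixture density is a finite sum and can be differentiated term by term. Differentiating the $j$th prior factor replaces $\mu_t$ by $\nu$ in that coordinate. The likelihood at $(\gamma_j,\beta_j)=(a,b)$ equals the likelihood at $(0,0)$ times $\prod_i(1+H_{ij})$, where the residuals are computed at $(0,0)$. That term is therefore the prior expectation of the likelihood times $\xi_j\Lambda_j$. This is a discrete form of the Mecke formula for point processes.

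Thus the score of the mixture is $E(S\mid\text{data})$, where

$$S=\sum_iX_i\psi_\epsilon(\epsilon_i)+\sum_j\xi_j\Lambda_j.\tag{15}$$

By Jensen's inequality, its Fisher information is at most $E(S^2)$.

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Since the marginals of $\nu$ vanish,

$$\Lambda_j=\sum_i\int A_{ij}B_{ij}\,\mathrm d\nu+\Lambda_j',\qquad \Lambda_j'=\int\Big\{\prod_i(1+H_{ij})-1-\sum_iH_{ij}\Big\}\mathrm d\nu.$$

*Step 3: the linear part.* For either density, $f(x-u)/f(x)=\exp\{u\psi(x)+O(u^2)\}$ uniformly in $x$ and $u$. Integrating against $f$ shows that the score is sub-Gaussian. It follows that

$$\int\{f(x-u)/f(x)-1-u\psi(x)\}^2f(x)\,\mathrm dx\le Cu^4e^{Cu^2}.$$

Put $G_j=w_j(a\psi_V+b\psi_\epsilon)$. Since $w_j$ is sub-Gaussian and $s\to0$, conditional independence gives

$$\|H_j\|\le Cs,\qquad \|H_j-G_j\|\le Cs^2,\qquad \|A_jB_j-ab\,w_j^2\psi_V\psi_\epsilon\|\le Cs^3.\tag{16}$$

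Therefore, with an error of order $s$ in $L^2$,

$$\sum_j\int A_jB_j\,\mathrm d\nu=-\frac{\|\mathbf w\|_2^2}{\mathrm{tr}\,\boldsymbol\Sigma}\cdot\frac{\psi_V\psi_\epsilon}{I_V}+O(s).$$

The first ratio tends to one in $L^2$. To see this, average (12) over $\mathbf u\sim\mathcal N(\mathbf 0,2x\mathbf I/p)$ to get

$$E\exp(-x\|\mathbf w\|_2^2/p)=\exp(-x\,\mathrm{tr}\,\boldsymbol\Sigma/p)+o(1).$$

Taking $x=1$ and $x=2$ gives convergence in probability, and the ratio has bounded fourth moments. The summands for different observations are independent and centered, so

$$\Big\|\sum_{i,j}\int A_{ij}B_{ij}\,\mathrm d\nu+I_V^{-1}\sum_i\psi_V(V_i)\psi_\epsilon(\epsilon_i)\Big\|^2=o(N).\tag{17}$$

*Step 4: the remainder.* Let $\Upsilon(x)=(1+x)^N-1-Nx$, so that $|\Upsilon(x)|\le N^2x^2e^{N|x|}$. Independence of the observations gives

$$\Big\|\sum_j\Lambda_j'\Big\|^2=\iint\sum_{j,k}\Upsilon(x_{jk})\,\mathrm d\nu\,\mathrm d\nu,\qquad x_{jk}=\langle H_j(a,b),H_k(a',b')\rangle.$$

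By (16), $|x_{jk}|\le Cs^2$ and $x_{jk}=y_{jk}+O(s^4)$, where

$$y_{jk}=\langle G_j,H_k\rangle+\langle H_j-G_j,G_k\rangle.$$

The Gram matrix of the $G_j$ is $s^2(I_V+I_\epsilon)\boldsymbol\Sigma$. Hence $\sum_j\langle G_j,F\rangle^2\le Cs^2\|F\|^2$ for every $F$, and so $\sum_{j,k}y_{jk}^2\le Cps^4$.

If $|y_{jk}|\le s^4$, then $|\Upsilon(x_{jk})|\le CN^2s^8$. Otherwise, $|\Upsilon(x_{jk})|\le CN^2y_{jk}^2e^{CNs^2}$. By (14) and $p\ge N^{1+\iota}$,

$$\Big\|\sum_j\Lambda_j'\Big\|^2\le CN\big(Ns^4+Ne^{CNs^2}/p\big)=o(N).\tag{18}$$

*Step 5: conclusion.* The same estimates give $\sum_j\|\Lambda_j\|^2\le CN^2e^{CNs^2}/p=o(N)$. The $\xi_j$ are independent of each other and of the $\Lambda_j$, and have mean one and variance at most one. So replacing every $\xi_j$ by one changes $S$ by $o(\sqrt N)$ in $L^2$. Replacing $X_i$ by $V_i$ changes $S$ by at most $C(Nq_0s^2)^{1/2}=o(\sqrt N)$. By (15), (17) and (18),

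$$\Big\|S-\sum_i\{V_i-\psi_V(V_i)/I_V\}\psi_\epsilon(\epsilon_i)\Big\|=o(\sqrt N),$$

uniformly in $t$. Thus $E(S^2)=N\{I_\epsilon\Gamma+o(1)\}$, and (13) applies. ■

### A.6 Proof of Theorem 6

The lower bounds are given by Theorem 5. In part (ii) with $V$ normal, that bound is infinite and nothing remains to be proved. Otherwise, Lemma 1 and Theorem 4 apply along every sequence of models in $\mathcal P_N(q)$. The loss is bounded and continuous, so $\overline v\le\omega_M^2$ for all large $M$. Now let $M\to\infty$.

In part (i), (C5) holds and $\tau_0=O_p(q\log p/N)=o_p(N^{-1/2})$. Hence (7) remains true with $\tau_0$ replaced by zero. Fix $\tau=0$ in the estimator and delete the second column of $\widehat{\mathbf D}$. The proof of Theorem 4 then applies without the constraint $EP_1'(V)=0$. So $P_1$ may approximate $V$ itself, whether or not $V$ is normal. This gives $\overline v\le1/(I_\epsilon\sigma^2)$. ■

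### A.7 Proof of Theorem 7

Put $\zeta=f_V''/f_V=\psi_V^2-\psi_V'$. Integration by parts gives $E(V\zeta)=0$ and $E(\psi_V\zeta)=E(\psi_V^3)/2\ne0$. So $\zeta$ is not orthogonal to $V-\psi_V/I_V$, and there is a constant $c$ with

$$\Gamma'=E(V-\psi_V/I_V+c\zeta)^2<\Gamma.$$

We repeat the proof of Theorem 5 with $s^2=\log p/(N\ell)$ and $q_0=\ell/(\sqrt Ns^3)$. If $\ell$ grows slowly enough, then (14) holds, $Ns^3\to0$, and $s^{-2}\le N$. In $\mu_t$, use the uniform law on $\{0,\pm s\}\times\{\pm s\}$, and replace $\nu$ by $\nu+c\nu_2$, where

$$\nu_2=(\delta_s+\delta_{-s}-2\delta_0)\otimes(\delta_s-\delta_{-s})/(2\kappa_3ps^3).$$

Then $\mu_t$ is a probability measure for large $N$, because $\sqrt Nq_0s^3\to\infty$. The marginals of $\nu_2$ vanish, and $\Lambda_j$ is linear in the signed measure. Only the contribution of $\nu_2$ needs to be examined.

The bounded third derivatives give, for both densities,

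$$f(x-u)/f(x)=1+u\psi(x)+u^2f''(x)/\{2f(x)\}+O(|u|^3e^{Cu^2})\quad\text{in }L^2(f).$$

For the linear part we obtain, in $L^2$,

$$\sum_j\int A_jB_j\,\mathrm d\nu_2=(\kappa_3p)^{-1}\sum_jw_j^3\,\zeta\psi_\epsilon+O(s)\longrightarrow\zeta\psi_\epsilon.$$

For the remainder, let $\overline H=E(H_j\mid V,\epsilon)$. If $j\ne k$, then $x_{jk}=\langle\overline H(a,b),\overline H(a',b')\rangle$. Since $E(w_j)=0$, the variable $\overline H(a,b)$ is a quadratic form in $(a,b)$ plus $O(s^3)$ in $L^2$. So $|x_{jk}|\le Cs^4$, and $x_{jk}$ changes by at most $Cs^5$ under the reflection $(a,b)\mapsto(-a,-b)$.

This reflection reverses the sign of $\nu_2$, and $|\Upsilon'|\le CN^2s^4$ on the relevant range. The terms with $j\ne k$ therefore contribute at most $Cs^{-6}N^2s^9=o(N)$. The terms with $j=k$, and also $\sum_j\|\Lambda_j\|^2$, are at most $CN^2e^{CNs^2}/(ps^2)$. This is $o(N)$ because $p\ge N^3$.

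Step 5 now gives $E(S^2)=N\{I_\epsilon\Gamma'+o(1)\}$. By (13), $\underline v\ge1/(I_\epsilon\Gamma')>1/(I_\epsilon\Gamma)$. ■

### A.8 The Assumption on the Controls

We verify (5), for a suitable $K$, in two cases. Put $S=\mathbf u^{\mathrm T}\widetilde{\mathbf w}$ and normalize $\|\phi''\|_\infty=1$.

(i) Let $\widetilde{\mathbf w}=\mathbf A\boldsymbol\xi$, where the $\xi_k$ are independent, standardized and uniformly sub-Gaussian. Suppose that $\mathbf A$ has bounded absolute row and column sums, and put $\mathbf v=\mathbf A^{\mathrm T}\mathbf u$. Expansion around $S-v_k\xi_k$ gives

$$|E\{\xi_k\phi(S)\}-v_kE\phi'(S)|\le Cv_k^2.$$

Since $\mathbf A$ and $\mathbf A^{\mathrm T}$ are bounded on every $\ell_r$, the left side of (5) is at most $C\|\mathbf v\|_3^2\le C\|\mathbf u\|_3^2$.

(ii) Let (C3) hold, and let the coordinates of $\widetilde{\mathbf w}$ have a dependency graph of bounded degree. Expand $\phi$ around the part of $S$ outside the neighborhood of $j$. Then expand $\phi'$ around the part outside the two-step neighborhood $\mathcal N_j$. This gives

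$$|E\{\widetilde w_j\phi(S)\}-(\boldsymbol\Sigma\mathbf u)_jE\phi'(S)|\le C\sum_{k\in\mathcal N_j}u_k^2.$$

The sets $\mathcal N_j$ have bounded size and bounded overlap, so (5) follows.
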